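\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\Ima}{\operatorname{Im}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sfa}{\mathsf{a}}
\newcommand{\sfp}{\mathsf{p}}
\newcommand{\Gz}{\textup{(G$_0$)}}
\newcommand{\GS}{\textup{(G$_S$)}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
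\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Exponential turnpikes across the order drop: exact conditions and uniform estimates for controllable linear-quadratic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study controllable finite-dimensional linear-quadratic problems with a positive semidefinite weight and linear two-point constraints. Fliess, Lobry and Tr\'elat proved an exponential turnpike estimate when the flat Euler-Lagrange operator is hyperbolic and its boundary value problem is admissible. We replace admissibility with geometric conditions which, together with hyperbolicity, are necessary and sufficient for an estimate linear in the endpoint data, both for minimizers and for limits of minimizing sequences. We then ask when the constants are uniform over a family of weights along which the order of the operator may drop. For prescribed endpoints, and bounded families that are uniformly nondegenerate at frequency zero, uniformity away from the endpoints holds if and only if all characteristic roots satisfy $|\Rea\lambda|\geq c\log(2+|\lambda|)$. When a singular problem satisfying our conditions is regularized by finitely many fixed penalties with independent parameters, we obtain uniformity and a convergence estimate that does not depend on the horizon. The same is true of every bounded family of block-diagonal regularizations if the order of singularity is at most two. This threshold is exact: at order three, a fixed state weight and a vanishing positive definite control weight can destroy uniformity although the spectral gap stays bounded away from zero.
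\end{abstract}

\section{Introduction}

\subsection{Main objective}

An exponential turnpike estimate confines the influence of the endpoint data of an optimal control problem to two layers whose width does not depend on the horizon. When the control is not penalized, or is penalized only weakly, these layers contain impulses or fast transients. This article examines what remains of the estimate in that regime.

Write $w=(x,u)\in\R^n\times\R^m$ and consider, for $T\geq2$, the centered problem
\begin{equation}\label{prob}
\left\{
\begin{aligned}
&\dot x=Ax+Bu,\qquad x\in H^1(0,T),\quad u\in L^2(0,T),\\
&\beta(x):=M_0x(0)+M_1x(T)=\gamma\in\R^k,\\
&\min J_W(w)=\frac12\int_0^T w(t)^\top Ww(t)\,\mathrm dt .
\end{aligned}
\right.
\end{equation}
The \emph{weight} $W$ is symmetric and positive semidefinite, and $(M_0\ M_1)$ has rank $k$. Throughout the article we assume that
\begin{enumerate}[label={\rm(H1)},leftmargin=3em]
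\item the pair $(A,B)$ is controllable.
\end{enumerate}
With $d(t)=\min(t,T-t)$, the estimate under study is
\begin{equation}\label{turnpike}
|w(t)|\leq C\,|\gamma|\,e^{-\mu d(t)} .
\end{equation}

In terms of a flat output $y$ and of $D=\mathrm d/\mathrm dt$, the Euler-Lagrange equation of \eqref{prob} is a polynomial matrix equation $\cE_W(D)y=0$. Its \emph{characteristic roots} are the zeros of $\Delta_W=\det\cE_W$, and their distance $\mu_W$ to the imaginary axis is the \emph{spectral gap}. For $W=\diag(Q,R)$, Fliess, Lobry and Tr\'elat \cite[Theorem 5.1]{FLT} prove that, for large $T$, there is a unique optimal pair and that it has the exponential turnpike property. Besides (H1), they assume
\begin{enumerate}[label={\rm(H2)},leftmargin=3em]
\item hyperbolicity: $\Delta_W(i\omega)\neq0$ for every $\omega\in\R$,
\end{enumerate}
and an admissibility hypothesis (H3): the endpoint and transversality conditions must form a square invertible system on the stable and unstable modes.

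That theorem leaves two questions open when $R$ is singular. First, the order of $\cE_W$ drops, and (H3) then fails for constraints as common as prescribed initial and final states. Second, a singular problem is usually approached through regular ones, and the theorem gives no control of $C$ and $\mu$ along such a family, in which some roots go to infinity.

To deal with infima that are not attained, we call \emph{optimal arc} any limit of a minimizing sequence in the sense of distributions on $(0,T)$. Optimal pairs are optimal arcs. We prove the following results.
\begin{itemize}
\item \emph{Exact conditions for one weight} (Theorem~\ref{th1}). Estimate \eqref{turnpike} holds for all optimal pairs and all large $T$ if and only if (H2) holds and the constraints detect the cost-free trajectories. It holds for all optimal arcs if and only if (H2) holds and the constraints detect these trajectories modulo the directions in which the state can jump.
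\item \emph{A criterion for uniformity} (Theorem~\ref{th2}). Let both endpoints be prescribed, and let $W$ range over a bounded set on which $\inf\Delta_W(0)>0$. Then \eqref{turnpike} holds with uniform constants outside layers of fixed width if and only if all roots satisfy $|\Rea\lambda|\geq c\log(2+|\lambda|)$ for some $c>0$. For general constraints, this condition is sufficient for bounded families $W\geq W_0$, provided the optimal arcs of $W_0$ satisfy \eqref{turnpike}.
\item \emph{The cheap-control limit} (Theorem~\ref{th3}). Let $W_0$ be such a weight, with order of singularity $q$ (Definition~\ref{defS}). The criterion is met by bounded families $W_0+\sum_{j=1}^r\varepsilon_jW_j$ with fixed $W_j\geq0$ and independent $\varepsilon_j\geq0$. If $q\leq2$, it is met by every bounded family of block-diagonal weights above $W_0$. In both cases the optimal arcs converge to that of $W_0$ at the rate $\|W-W_0\|^{1/(4q)}$, in a weighted norm and uniformly for large $T$.
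\item \emph{Failure from order three on} (Proposition~\ref{counter}). For every $q\geq3$ there are a fixed $Q$ and matrices $R_\varepsilon>0$ tending to $0$ such that the limit problem is hyperbolic of order $q$, but the optimal pairs with bounded endpoint data are unbounded at every time.
\end{itemize}

\subsection{Bibliographical comments}

\paragraph{Turnpike theory.}
For $R>0$, the exponential estimate is derived from the hyperbolicity of the Hamiltonian system in \cite{TZ15}; see also the survey \cite{TZ25}. Necessary conditions and characterizations are given in \cite{GG21,GL24}. Pighin and Sakamoto \cite[Proposition 4]{PS20} show that, for $R=I$ and prescribed endpoints, controllability and a Hautus test on the imaginary axis suffice. For the centered problem this is a special case of Theorem~\ref{th1}. Descriptor systems are treated in \cite{HZ20}, and a singular port-Hamiltonian problem with a turnpike toward a subspace in \cite{FMPSW}. Hern\'andez and Zuazua \cite{HeZ23} prove estimates that are uniform in the coefficients of a parabolic equation, with a fixed coercive control cost. Here it is the cost that degenerates.

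\paragraph{Singular control.}
Impulsive solutions, and the reduction to a regular problem by factoring out the strongly reachable subspace, are classical; see Hautus and Silverman \cite{HS83} and Willems, Kitap\c{c}i and Silverman \cite{WKS86}. For prescribed endpoints, generalized optimal trajectories made of a smooth arc between two jumps are described by Jurdjevic \cite{J97}. Guerra and Sarychev \cite{GS08} study the growth of minimizing sequences, and the exponent $q-\frac12$ of Lemma~\ref{layer} appears in their work. Sections~\ref{secquot} and~\ref{secarcs} adapt these ideas. We include proofs because we need general two-point constraints and constants independent of $T$.

\paragraph{Cheap control.}
The limit of a vanishing control weight is analyzed by singular perturbations in \cite{JO75,SS87}. When a fixed control weight is multiplied by one small parameter, the large roots form Butterworth patterns \cite{K76,S78}, and hence stay in a sector. Proposition~\ref{sectorprop} obtains the sector for several parameters and, at low order, for families with no parametrization. We know of no earlier criterion for uniformity of the turnpike in these limits, and no earlier identification of the threshold $q=2$.

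\paragraph{Logarithmic spectral regions.}
Regions of this shape occur in Pazy's characterization of differentiable semigroups \cite{P68}. The representation of a solution through a cutoff and a fundamental solution, used in Section~\ref{sechyp}, is borrowed from the theory of hypoelliptic operators \cite{H83}.

\subsection{Structure of the article}
Section~\ref{secex} presents two cheap-control limits with opposite behavior. Section~\ref{secflat} describes optimal arcs and proves an a priori bound. Section~\ref{sechyp} estimates the solutions of scalar equations whose roots range over an unbounded set. The three theorems are stated and proved in Section~\ref{secmain}, and Section~\ref{secconc} lists remaining questions. The letters $C$ and $c$ denote positive constants independent of $T$, $t$ and $\gamma$.

\section{Two motivating examples}\label{secex}

In this section both endpoints are prescribed, so that $\gamma=(x(0),x(T))$. We use the fact, proved in Lemma~\ref{extremal}, that every solution of the Euler-Lagrange equation is optimal for its own endpoints.

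\subsection{A chain of integrators}\label{secchain}

Consider $y^{(q)}=u$, with state $(y,\dots,y^{(q-1)})$ and running cost $y^2+\varepsilon u^2$. The Euler-Lagrange equation is
$$
y+(-1)^q\varepsilon y^{(2q)}=0 .
$$
For $\varepsilon=0$ the order of singularity is $q$, and the only optimal arc is $y=0$, whatever $\gamma$.

For $\varepsilon=1$ the equation has $q$ stable roots. It therefore has a decaying solution $Y$ with $Y(0)=1$ and $Y^{(j)}(0)=0$ for $1\leq j\leq q-1$. For small $\varepsilon>0$, set $h=\varepsilon^{1/(2q)}$. Then $y(t)=Y(t/h)$ is optimal, and its endpoint data stay bounded as $\varepsilon\to0$. Choose $\theta>0$ with $Y^{(q-1)}(\theta)Y^{(q)}(\theta)\neq0$. At $t=\theta h$ we have
\begin{equation}\label{chainlower}
|x(t)|\geq c\,\varepsilon^{\frac1{4q}}\,t^{\frac12-q},\qquad |u(t)|\geq c\,\varepsilon^{\frac1{4q}}\,t^{-\frac12-q}.
\end{equation}
An estimate uniform in $\varepsilon$ must therefore either exclude a neighborhood of the endpoints or be singular there. In this example, the growth is confined to a layer that shrinks with $\varepsilon$.

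\subsection{When uniformity is lost}

With several controls, the growth can spread over the whole time interval.

\begin{proposition}\label{counter}
For every $q\geq3$ there exist a controllable system with $n=2q+2$ and $m=4$, a matrix $Q\geq0$, and matrices $R_\varepsilon>0$ tending to $0$ as $\varepsilon\to0$, such that:
\begin{enumerate}[label={\rm(\roman*)}]
\item The weight $\diag(Q,0)$ has order of singularity $q$ and no characteristic root. It is thus hyperbolic, and its optimal arcs vanish.
\item For every $T\geq2$ and every $t\in[0,T]$, the optimal pairs $w_\varepsilon$ of $\diag(Q,R_\varepsilon)$ satisfy $\sup_{|\gamma|\leq1}|w_\varepsilon(t)|\to\infty$ as $\varepsilon\to0$.
\item The spectral gap of $\diag(Q,R_\varepsilon)$ tends to $\sqrt2$ if $q=3$, and to $0$ if $q\geq4$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Theta$ be the rotation of $\R^2$ by a right angle. Take $y_1,y_2\in\R^2$ with $\dot y_1=u_1$ and $y_2^{(q)}=u_2$, and the running cost
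\begin{equation}\label{badcost}
|y_1-\Theta y_2^{(q-2)}|^2+|y_2|^2+\varepsilon^2|u_1-\varepsilon u_2|^2+\eta|u|^2 .
\end{equation}
Suppose first that $\eta=0$. A unitary diagonalization of $\Theta$ splits $\cE_W(i\omega)$ into the Gram matrices of
$$
\begin{pmatrix}1&\mp i s^{q-2}\\0&1\\ \varepsilon s&-\varepsilon^2s^q\end{pmatrix},\qquad s=i\omega .
$$
Summing the squared moduli of the $2\times2$ minors gives $\Delta_W(i\omega)=f(\omega)f(-\omega)$, where
$$
f(\omega)=1+\varepsilon^2\omega^2+\varepsilon^2\omega^{2q-2}(1-\varepsilon\omega)^2 .
$$
All these weights are hyperbolic, and $\Delta_W=1$ for $\varepsilon=0$. For $\varepsilon=0$, the subspaces of Definition~\ref{defS} are $S_j=\{y_2=\dots=y_2^{(q-j-1)}=0\}$ for $1\leq j<q$, and $S_q=\R^n$. With Proposition~\ref{arcs}, this proves (i).

As $\varepsilon\to0$, the polynomial $\zeta\mapsto f(\varepsilon^{-1}+\varepsilon^{q-3}\zeta)$ converges to $2+\zeta^2$. By Hurwitz's theorem there are characteristic roots
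\begin{equation}\label{badroots}
\lambda=i\varepsilon^{-1}\pm\sqrt2\,\varepsilon^{q-3}+\mathrm o(\varepsilon^{q-3}).
\end{equation}
If $q=3$, then $f$ has degree six and $f(\varepsilon^{-1/2}\zeta)\to1+\zeta^4$, so its four other zeros satisfy $|\Ima\omega|\to\infty$. The gap thus has the limits stated in (iii).

Now fix $\varepsilon$ and let $\eta\to0^+$. Each root either converges to a root of the case $\eta=0$ or goes to infinity. In the second case $|\Rea\lambda|\to\infty$, by Proposition~\ref{sectorprop}(a), whose proof does not use this section. We can therefore choose $\eta=\eta(\varepsilon)\in(0,\varepsilon]$ so small that \eqref{badroots} and (iii) persist. This defines $R_\varepsilon>0$.

Let $(x_\lambda,u_\lambda)e^{\lambda t}$ be a nonzero extremal attached to the stable root in \eqref{badroots}. Since $B$ is injective, $x_\lambda\neq0$, and we take $|x_\lambda|=\frac12$. The real and imaginary parts of this extremal are optimal pairs with $|\gamma|\leq1$. The relation $\lambda x_\lambda=Ax_\lambda+Bu_\lambda$ gives $|u_\lambda|\geq c/\varepsilon$, while $\Rea\lambda$ stays bounded. This proves (ii).
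\end{proof}

\begin{remark}\label{crossremark}
If cross terms between $x$ and $u$ are allowed, the same mechanism occurs at order two. For $\ddot y=u$ in $\R^2$, the costs $|y|^2+|\dot y+\varepsilon\Theta u|^2$ form a bounded family above $|y|^2$. Here $f(\omega)=1+\omega^2(1-\varepsilon\omega)^2$ and $f(\varepsilon^{-1}+\zeta)\to1+\zeta^2$, so there are roots $i\varepsilon^{-1}\pm1+\mathrm o(1)$.
\end{remark}

The case $q=3$ shows that a uniform spectral gap does not imply a uniform turnpike. Rapidly oscillating modes must also be strongly damped, and Theorem~\ref{th2} says how strongly.

\section{Flat reduction and optimal arcs}\label{secflat}

\subsection{The flat parametrization}

We use the following consequence of (H1) and of the Brunovsk\'y normal form \cite{B70}. There are a real $(n+m)\times m$ polynomial matrix $\cP$ of degree at most $n$ and a constant matrix $K$, with $K\cP=I$, such that the distributional solutions of $\dot x=Ax+Bu$ on any open interval are exactly
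$$
w=\cP(D)y,\qquad y=Kw,
$$
where $y$ is an arbitrary distribution. In particular, for $\lambda\in\C$, the solutions of $\lambda x=Ax+Bu$ form the range of the injective matrix $\cP(\lambda)$. Following \cite{FLT}, set
$$
\cE_W(s)=\cP(-s)^\top W\cP(s),\qquad \Delta_W(s)=\det\cE_W(s).
$$
The polynomial $\Delta_W$ is even, of degree at most $N=2nm$. If it has no zero, we put $\mu_W=+\infty$. Since $\cE_W(i\omega)=\cP(i\omega)^*W\cP(i\omega)$, condition (H2) is equivalent to
\begin{equation}\label{hautus}
\omega\in\R,\quad w\in\C^{n+m},\quad i\omega x=Ax+Bu,\quad Ww=0\quad\Longrightarrow\quad w=0 .
\end{equation}

\begin{lemma}\label{extremal}
\begin{enumerate}[label={\rm(\roman*)}]
\item The infimum in \eqref{prob} is at most $C\|W\||\gamma|^2$, with $C$ independent of $W$.
\item If $y$ is smooth on $\R$ and $\cE_W(D)y=0$, then $w=\cP(D)y$ minimizes $J_W$ among the trajectories with the same initial and final states.
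\end{enumerate}
\end{lemma}

\begin{proof}
For (i), choose endpoints of norm at most $C|\gamma|$ satisfying the constraint. Steer the state to $0$ on $[0,1]$, keep it there, and steer it to its final value on $[T-1,T]$.

For (ii), a variation $w'$ with $x'(0)=x'(T)=0$ extends by zero to a trajectory on $\R$. Then $w'=\cP(D)y'$ with $y'=Kw'$ compactly supported, and $\int\langle Ww,w'\rangle=\int\langle\cE_W(D)y,y'\rangle=0$. Hence $J_W(w+w')=J_W(w)+J_W(w')$.
\end{proof}

\subsection{Jump directions and the regular quotient}\label{secquot}

\begin{definition}\label{defS}
Set $S_0=\{0\}$ and
$$
S_{j+1}=\{Ax+Bu\ \mid\ w=(x,u),\ x\in S_j,\ Ww=0\}.
$$
This sequence is nondecreasing. Its limit $S$ is the space of \emph{jump directions} (the strongly reachable subspace). The \emph{order of singularity} is the least integer $q\geq1$ such that $S_q=S$. We write $\pi$ for the orthogonal projection of $\R^n$ onto $S^\perp$, and we set $\Gamma=M_0S+M_1S$.
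\end{definition}

One always has $q\leq n$. For $W=\diag(Q,R)$, the condition $R>0$ gives $S=\{0\}$, and either of the conditions $R>0$ and $Q>0$ gives $q=1$.

\begin{proposition}\label{quotient}
Assume {\rm(H2)}. There are a linear surjection $\Phi:w\mapsto\hat w=(\xi,v)\in S^\perp\times\R^m$, with $\xi=\pi x$, and linear maps $\hat A,\hat B,\hat C$ such that
\begin{equation}\label{Phi}
\pi(Ax+Bu)=\hat A\xi+\hat Bv,\qquad w^\top Ww=|\hat C\xi|^2+|v|^2 .
\end{equation}
On every open interval, $\Phi$ is a bijection from the distributional solutions of $\dot x=Ax+Bu$ onto those of $\dot\xi=\hat A\xi+\hat Bv$. Its inverse is a differential operator $\cL(D)$ of order at most $q$, whose $x$-component has order at most $q-1$.
\end{proposition}

\begin{proof}
Write $\sfp w=x$, $\sfa w=Ax+Bu$, $z=W^{1/2}w$, and $\cN=\{w\mid x\in S,\ z=0\}$. By definition $\sfa\cN=S$, and $\sfa$ is injective on $\cN$ by \eqref{hautus} with $\omega=0$. Let $\sfa^{-1}:S\to\cN$ be its inverse.

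The map $w\mapsto(\pi x,z)$ has kernel $\cN$, so its range has dimension $\dim S^\perp+m$. Consequently $Z=\{z\mid\pi x=0\}$ has dimension $m$. Let $v$ be the coordinate vector, in an orthonormal basis, of the orthogonal projection of $z$ onto $Z$. The component of $z$ orthogonal to $Z$ vanishes when $\xi=0$, so it has the form $\hat C\xi$. The map $\Phi$ has kernel $\cN$ and is therefore onto. Since $\pi\sfa$ vanishes on $\cN$, it factors through $\Phi$. This proves \eqref{Phi}, and $\Phi$ maps solutions to solutions.

The map $H=\sfp\sfa^{-1}:S\to S$ sends $S_{j+1}$ into $S_j$, so $H^q=0$. For every $S$-valued distribution $g$, the equation $(\sfa-D\sfp)\kappa=g$ thus has exactly one $\cN$-valued solution,
\begin{equation}\label{Rdef}
\kappa=\cR(D)g,\qquad \cR(D)=\sfa^{-1}\sum_{j=0}^{q-1}H^jD^j .
\end{equation}
Let $\Psi$ be a right inverse of $\Phi$, and let $\hat w$ solve the quotient system. The distributions mapped to $\hat w$ are the $\Psi\hat w+\kappa$ with $\kappa$ $\cN$-valued. Such a distribution solves the original system if and only if $(\sfa-D\sfp)\kappa=g$, where $g=(D\sfp-\sfa)\Psi\hat w$. Now $\pi g=\dot\xi-\hat A\xi-\hat Bv=0$, so there is exactly one such $\kappa$. The inverse is therefore
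$$
\cL(D)=\Psi+\cR(D)(I-\pi)(D\sfp-\sfa)\Psi .
$$
The bounds on the orders follow, because $\sfp\cR(D)=\sum_{j=0}^{q-2}H^{j+1}D^j$.
\end{proof}

\begin{lemma}\label{layer}
Assume {\rm(H2)}. For $\sigma_0,\sigma_1\in S$ and $h\in(0,1]$, there is a trajectory $w$ on $[0,T]$ with $x(0)=\sigma_0$, $x(T)=\sigma_1$ and
$$
\|\Phi w\|_{L^2}\leq Ch^{\frac12}(|\sigma_0|+|\sigma_1|),\qquad \|w\|_{L^2}\leq Ch^{\frac12-q}(|\sigma_0|+|\sigma_1|),
$$
where $C$ is independent of $h$.
\end{lemma}

\begin{proof}
Fix $\varphi\in C_c^\infty(0,1)$ with integral $1$, and set $\varphi_h(t)=h^{-1}\varphi(t/h)$. By \eqref{Rdef}, the function $\kappa=-\cR(D)(\sigma_0\varphi_h)$ solves $\dot x=Ax+Bu+\sigma_0\varphi_h$. It is supported in $(0,h)$, and it satisfies $\Phi\kappa=0$ and $\|\kappa\|_{L^2}\leq Ch^{\frac12-q}|\sigma_0|$. The function
$$
x_1(t)=e^{tA}\Big(\sigma_0-\int_0^te^{-rA}\sigma_0\,\varphi_h(r)\,\mathrm dr\Big)
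$$
solves $\dot x_1=Ax_1-\sigma_0\varphi_h$. It is bounded by $C|\sigma_0|$ on $[0,h]$ and by $Ch|\sigma_0|$ on $[h,1]$. By (H1), there is a trajectory $w_2$ on $[0,1]$ from $0$ to $-x_1(1)$ with $\|w_2\|_{L^2}\leq Ch|\sigma_0|$.

The sum $\kappa+(x_1,0)+w_2$ is a trajectory from $\sigma_0$ to $0$ on $[0,1]$ with the required bounds. We extend it by zero up to time $T-1$. On $[T-1,T]$ we use the same construction with time reversed, since replacing $(A,B)$ with $(-A,-B)$ changes neither the $S_j$ nor $\Phi$.
\end{proof}

\subsection{Optimal arcs}\label{secarcs}

A \emph{quotient trajectory} is a solution $\hat w=(\xi,v)\in H^1\times L^2$ of $\dot\xi=\hat A\xi+\hat Bv$ on $[0,T]$. The \emph{quotient problem} is to minimize
$$
\hat J(\hat w)=\frac12\int_0^T\big(|\hat C\xi|^2+|v|^2\big)\,\mathrm dt\qquad\text{subject to}\qquad\beta(\xi)-\gamma\in\Gamma .
$$
If $w$ is feasible for \eqref{prob}, then $\Phi w$ is feasible for this problem, and $\hat J(\Phi w)=J_W(w)$.

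\begin{proposition}\label{arcs}
Assume {\rm(H2)}. The quotient problem has a minimizer, and its minimum equals the infimum in \eqref{prob}. The optimal arcs are exactly the distributions $w=\cL(D)\hat w$, where $\hat w$ is a minimizer. They satisfy $\Delta_W(D)w=0$, so they extend to smooth functions on $\R$, and $\beta(x)-\gamma\in\Gamma$. An optimal arc is an optimal pair if and only if $\beta(x)=\gamma$. The difference of two optimal arcs with the same $\gamma$ is an optimal arc for $\gamma=0$.
\end{proposition}

\begin{proof}
Quotient trajectories form a Hilbert space parametrized by $(\xi(0),v)$, in which the feasible set is a nonempty closed affine subspace. The map $\hat w\mapsto(\hat C\xi,v)\in L^2$ is bounded below on $\{\xi(0)=0\}$, which has finite codimension. The image of the feasible set is therefore closed, and it has an element of least norm. This gives a minimizer. For any minimizer $\hat w$ and any feasible $\hat w'$, orthogonality yields
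\begin{equation}\label{pyth}
\hat J(\hat w')=\hat J(\hat w)+\hat J(\hat w'-\hat w).
\end{equation}

Let $\hat w$ be a minimizer, and write $w=\cL(D)\hat w=\cP(D)y$. For $\psi\in C_c^\infty(0,T)$, the function $\Phi\cP(D)\psi$ is a feasible variation. Stationarity and \eqref{Phi} give $\langle Ww,\cP(D)\psi\rangle=0$, that is, $\cE_W(D)y=0$. Multiplying by the adjugate matrix, we get $\Delta_W(D)y=0$, and hence $\Delta_W(D)w=0$.

Since $x-\xi$ is $S$-valued, $\gamma-\beta(x)=M_0\sigma_0+M_1\sigma_1$ for some $\sigma_0,\sigma_1\in S$. Adding to $w$ the trajectory of Lemma~\ref{layer} gives a feasible pair $w_h$, and $\Phi w_h\to\hat w$ in $L^2$ as $h\to0$. The two infima thus agree, $(w_h)$ is minimizing, and $w_h=\cL(D)\Phi w_h$ tends to $w$ as a distribution. So $w$ is an optimal arc.

Conversely, let a minimizing sequence $w_j$ converge to a distribution $w$. By \eqref{pyth}, $v_j$ converges in $L^2$, so $\xi_j(t)-e^{t\hat A}\xi_j(0)$ converges uniformly. As $\xi_j$ converges in distributions, $\xi_j(0)$ converges too. Hence $\Phi w$ is a minimizer and $w=\cL(D)\Phi w$. The last two assertions follow from $J_W(w)=\hat J(\Phi w)$ and from \eqref{pyth}.
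\end{proof}

\subsection{Cost-free trajectories and endpoint conditions}

\begin{definition}
A smooth trajectory on $\R$ is \emph{cost-free} if $Ww\equiv0$. Let $V^s$, respectively $V^u$, be the space of the states $x(0)$ of the cost-free trajectories that tend to $0$ as $t\to+\infty$, respectively as $t\to-\infty$. We consider the conditions
\begin{enumerate}[leftmargin=3em]
\item[\Gz] if $a\in V^s$, $b\in V^u$ and $M_0a+M_1b=0$, then $a=b=0$;
\item[\GS] if $a\in V^s$, $b\in V^u$ and $M_0a+M_1b\in\Gamma$, then $a=b=0$.
\end{enumerate}
\end{definition}

Assume (H2), and let $\cO$ be the unobservable subspace of $(\hat C,\hat A)$. By Proposition~\ref{quotient}, the cost-free trajectories are the $\cL(D)(e^{t\hat A}\xi_0,0)$ with $\xi_0\in\cO$. Along them, $w(t)$ is a fixed linear function of $\pi x(t)=e^{t\hat A}\xi_0$. By \eqref{hautus}, $\hat A$ has no imaginary eigenvalue on $\cO$. Thus $\cO$ splits into stable and unstable parts $\cO^s\oplus\cO^u$, and $\pi$ maps $V^s$ and $V^u$ isomorphically onto these parts. In particular, the sum $V^s+V^u+S$ is direct.

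For $a\in V^s$ and $b\in V^u$, let $w_a$ and $w_b$ be the corresponding cost-free trajectories, and set $w^{a,b}(t)=w_a(t)+w_b(t-T)$. Then
\begin{equation}\label{wab}
\begin{gathered}
\sup_{[0,T]}|w^{a,b}|\leq C(|a|+|b|),\\
|x^{a,b}(0)-a|+|x^{a,b}(T)-b|\leq Ce^{-cT}(|a|+|b|).
\end{gathered}
\end{equation}
Put $\Gamma'=\{0\}$ when \Gz\ is assumed, and $\Gamma'=\Gamma$ when \GS\ is assumed. In both cases $\dist(M_0a+M_1b,\Gamma')$ is a norm on $V^s\times V^u$. By \eqref{wab}, there is then $T_0\geq2$ such that
\begin{equation}\label{abbound}
|a|+|b|\leq C\dist\big(\beta(x^{a,b}),\Gamma'\big)\qquad\forall T\geq T_0 .
\end{equation}

We write $\|\hat w\|_*=\|\xi\|_{L^\infty(0,T)}+\|v\|_{L^2(0,T)}$. This quantity bounds the $L^2$ norm of $\hat w$ on every unit interval in $[0,T]$.

\begin{proposition}\label{apriori}
Assume {\rm(H2)}. For every quotient trajectory $\hat w$ there are $a\in V^s$ and $b\in V^u$ such that
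\begin{equation}\label{decomp}
\|\hat w-\Phi w^{a,b}\|_*\leq C\hat J(\hat w)^{1/2}.
\end{equation}
If \GS\ holds and $T\geq T_0$, then
\begin{equation}\label{coercive}
\|\hat w\|_*\leq C\Big(\hat J(\hat w)^{1/2}+\dist\big(\beta(\xi),\Gamma\big)\Big).
\end{equation}
\end{proposition}

\begin{proof}
Decompose $\xi=\xi_o+\xi_s+\xi_u$ along a complement of $\cO$, $\cO^s$ and $\cO^u$. The component $\xi_o$ obeys an observable system with input $v$ and output $\hat C\xi$. Observability on a unit interval containing $t$ gives $|\xi_o(t)|\leq C\hat J(\hat w)^{1/2}$.

The functions $\dot\xi_s-\hat A\xi_s$ and $\dot\xi_u-\hat A\xi_u$ are linear in $(\xi_o,v)$. We apply Duhamel's formula forward from $0$ to $\xi_s$ and backward from $T$ to $\xi_u$. The kernels decay exponentially, so
$$
|\xi_s(t)-e^{t\hat A}\xi_s(0)|+|\xi_u(t)-e^{(t-T)\hat A}\xi_u(T)|\leq C\hat J(\hat w)^{1/2}.
$$
This is \eqref{decomp}, with $\pi a=\xi_s(0)$ and $\pi b=\xi_u(T)$. Since $x^{a,b}-\pi x^{a,b}$ is $S$-valued, \eqref{decomp} bounds $\dist(\beta(x^{a,b}),\Gamma)$ by the right-hand side of \eqref{coercive}. We conclude by \eqref{abbound} and \eqref{wab}.
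\end{proof}

\section{Hyperbolic equations with unbounded roots}\label{sechyp}

When the order of an equation drops, the constants obtained from a first-order realization may blow up. The estimates of this section depend only on the position of the roots. For a set $\Sigma\subset\C$ and some $c>0$, we consider the \emph{logarithmic condition}
\begin{equation}\label{log}
|\Rea\lambda|\geq c\log(2+|\lambda|)\qquad\forall\lambda\in\Sigma,
\end{equation}
and the stronger \emph{sector condition}
\begin{equation}\label{sector}
|\Rea\lambda|\geq c\,(1+|\lambda|)\qquad\forall\lambda\in\Sigma .
\end{equation}
For an open interval $I$ and an integer $\ell\geq0$, set
$$
\|f\|_{-\ell,I}=\sup\Big\{\Big|\int f\psi\Big|\ \mid\ \psi\in C_c^\infty(I),\ \|\psi\|_{C^\ell}\leq1\Big\}.
$$

\begin{proposition}\label{interior}
Let $\Sigma$ satisfy \eqref{log}, let $0<\mu<\mu_*\leq\inf_\Sigma|\Rea\lambda|$ with $\mu_*$ finite, and let $\nu,\ell\geq0$ be integers. There are $C$ and $\theta_0$, depending only on $c,\mu,\mu_*,\nu,\ell$, with the following property. Suppose that $p(D)f=0$ on $\R$, where $p\neq0$ has degree at most $\nu$ and all its roots in $\Sigma$. Let $I_-$ and $I_+$ be unit intervals to the left and to the right of $t$, both at distance at least $\theta\geq\theta_0$ from $t$. Then
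$$
|f(t)|\leq Ce^{-\mu\theta}\big(\|f\|_{-\ell,I_-}+\|f\|_{-\ell,I_+}\big).
$$
Under \eqref{sector}, one can take $\theta_0=1$.
\end{proposition}

\begin{proof}
If $p$ is constant, then $f=0$. Otherwise we normalize $p(s)=\prod_i(1-s/\lambda_i)$, whose coefficients are bounded by $(1+\mu_*^{-1})^\nu$. Define
$$
F(t)=\sum_{\Rea\lambda<0}\operatorname*{Res}_{s=\lambda}\frac{e^{st}}{p(s)}\quad(t>0),\qquad
F(t)=-\sum_{\Rea\lambda>0}\operatorname*{Res}_{s=\lambda}\frac{e^{st}}{p(s)}\quad(t<0).
$$
This function differs from the causal fundamental solution by a solution of the homogeneous equation. It is thus a fundamental solution of $p(D)$.

Let $\delta=(\mu_*-\mu)/2$. We write each sum as an integral over the boundary of the union of the discs of radius $\delta$ centered at the roots concerned. Every point $s$ of this contour is at distance at least $\delta$ from all roots, so
$$
\frac1{|p(s)|}=\prod_i\frac{|\lambda_i|}{|\lambda_i-s|}\leq\Big(1+\frac{|s|}\delta\Big)^\nu .
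$$
For $j\leq\nu+\ell$ and $|r|\geq\theta>0$, it follows that
$$
|F^{(j)}(r)|\leq C\sum_i(1+|\lambda_i|)^{2\nu+\ell}e^{-(|\Rea\lambda_i|-\delta)\theta}.
$$
Since $|\Rea\lambda_i|\geq\mu_*=\mu+2\delta$, we have $|\Rea\lambda_i|-\delta\geq\mu+\frac\delta{\mu_*}|\Rea\lambda_i|$. The factor $(1+|\lambda|)^{2\nu+\ell}\exp(-\frac{\delta\theta}{\mu_*}|\Rea\lambda|)$ is at most $1$ under \eqref{log} when $\theta\geq(2\nu+\ell)\mu_*/(c\delta)$. Under \eqref{sector} it is bounded for $\theta\geq1$. In both cases
\begin{equation}\label{Fbound}
|F^{(j)}(r)|\leq Ce^{-\mu\theta}\qquad\text{for }j\leq\nu+\ell,\ |r|\geq\theta .
\end{equation}

Let $\chi$ be a compactly supported cutoff function, equal to $1$ between $I_-$ and $I_+$, whose derivative is supported inside these intervals and has a fixed profile there. Then $\chi f=F*p(D)(\chi f)$. By Leibniz's rule, $p(D)(\chi f)$ is a combination, with bounded coefficients, of the functions $\chi^{(i)}f^{(j)}$ with $i\geq1$ and $i+j\leq\nu$. After integration by parts, $f(t)$ is a combination of the integrals
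$$
\int f(r)\,\partial_r^j\big(\chi^{(i)}(r)F(t-r)\big)\,\mathrm dr .
$$
The test functions are supported in $I_-\cup I_+$, and by \eqref{Fbound} their $C^\ell$ norms are at most $Ce^{-\mu\theta}$.
\end{proof}

Under the sector condition, a change of scale extends the estimate to the whole open interval.

\begin{corollary}\label{bernstein}
In the setting of Proposition~\ref{interior}, assume \eqref{sector}, and suppose that $\|f\|_{L^2(I)}\leq\Lambda$ for every unit interval $I\subset[0,T]$. Then, for every $j\geq0$,
$$
|f^{(j)}(t)|\leq C\Lambda\big(1+d(t)^{-j-\frac12}\big)e^{-\mu d(t)}\qquad\forall t\in(0,T),
$$
where $C$ depends only on $c,\mu,\mu_*,\nu,j$.
\end{corollary}

\begin{proof}
If $d(t)\geq2$, apply Proposition~\ref{interior} to $f^{(j)}$, with $\ell=j$, $I_-=(0,1)$, $I_+=(T-1,T)$ and $\theta=d(t)-1$.

If $d(t)<2$, set $h=d(t)/2$. Each root $\lambda$ of $p$ satisfies $|h\Rea\lambda-\alpha|<1$ for at most one $\alpha\in\{0,2,\dots,2\nu\}$. We can thus choose $\alpha$ in this set so that every $\lambda'=h\lambda-\alpha$ satisfies $|\Rea\lambda'|\geq1$. Moreover $|\lambda'|\leq c^{-1}(|\Rea\lambda'|+2\nu)+2\nu$. The numbers $\lambda'$ therefore satisfy a sector condition whose constant depends only on $c$ and $\nu$. They are the roots of an equation satisfied by
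$$
g(r)=e^{-\alpha r}\,\partial_r^j\big(f(t+hr)\big).
$$
Proposition~\ref{interior}, with $\ell=j$, $I_-=(-2,-1)$ and $I_+=(1,2)$, gives
$$
h^j|f^{(j)}(t)|=|g(0)|\leq C\|f(t+h\,\cdot)\|_{L^2(-2,2)}\leq Ch^{-\frac12}\Lambda. \qedhere
$$
\end{proof}

\section{The exponential turnpike theorems}\label{secmain}

\subsection{Exact conditions for one weight}

We say that the optimal pairs, or the optimal arcs, have the \emph{turnpike property} if there are $T_0,C,\mu>0$ such that, for all $T\geq T_0$ and all $\gamma\in\R^k$, each of them is a function satisfying \eqref{turnpike} almost everywhere on $[0,T]$.

\begin{theorem}\label{th1}
Consider problem \eqref{prob} under {\rm(H1)}.
\begin{enumerate}[label={\rm(\roman*)}]
\item The optimal pairs have the turnpike property if and only if {\rm(H2)} and \Gz\ hold.
\item The optimal arcs have the turnpike property if and only if {\rm(H2)} and \GS\ hold.
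\end{enumerate}
In both cases every $\mu\in(0,\mu_W)$ is allowed. Under {\rm(H2)} and \GS, for $T\geq T_0$ and every $\gamma$, there is exactly one optimal arc, and every minimizing sequence converges to it in distributions. The data $\gamma$ for which the infimum is attained then form a linear complement of $\Gamma$ in $\R^k$.
\end{theorem}

\begin{proof}
\emph{Necessity.} If (H2) fails, then by \eqref{hautus} there is a nonzero cost-free trajectory that is periodic or constant. It is an optimal pair for the datum $\gamma_T=\beta(x)$, which is bounded in $T$. This contradicts \eqref{turnpike} around $t=T/2$ for large $T$.

Assume now (H2), and let $(a,b)\neq0$ violate \Gz\ or \GS. Set $\gamma_T=\beta(x^{a,b})-M_0a-M_1b$. In the first case, $w^{a,b}$ is an optimal pair for $\gamma_T$. In the second, $\Phi w^{a,b}$ is feasible for the quotient problem and has zero cost, so $w^{a,b}$ is an optimal arc for $\gamma_T$. By \eqref{wab}, $\gamma_T\to0$ while $(x^{a,b}(0),x^{a,b}(T))\to(a,b)$. This contradicts \eqref{turnpike}.

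\emph{Sufficiency.} Let $w$ be an optimal pair in case (i), or an optimal arc in case (ii). Then $\beta(x)-\gamma\in\Gamma'$, with $\Gamma'$ as in \eqref{abbound}. By Proposition~\ref{arcs} and Lemma~\ref{extremal}, $\Delta_W(D)w=0$ and $\hat J(\Phi w)\leq C|\gamma|^2$. Take $a,b$ as in \eqref{decomp}.

Cost-free trajectories solve the Euler-Lagrange equation, so $\Phi(w-w^{a,b})$ lies in the kernel of $\Delta_W(D)$. This kernel is finite-dimensional and invariant under translations. On it, the $C^q$ norm over a unit interval is thus bounded by a fixed multiple of the $L^2$ norm over that interval. Using \eqref{decomp} and applying $\cL(D)$, we obtain
$$
\sup_{[0,T]}|w-w^{a,b}|\leq C|\gamma| .
$$
Hence $\dist(\beta(x^{a,b}),\Gamma')\leq C|\gamma|$. By \eqref{abbound} and \eqref{wab}, $\sup_{[0,T]}|w|\leq C|\gamma|$ for $T\geq T_0$.

We finish with the splitting used in \cite{FLT}. If $\Delta_W$ is constant, then $w=0$. Otherwise, the vector $Z$ of the derivatives of $w$ of order less than $\deg\Delta_W$ solves a companion system $\dot Z=\mathbb AZ$, whose eigenvalues are the characteristic roots. Equivalence of norms gives $|Z(0)|+|Z(T)|\leq C|\gamma|$. With $\Pi^s$ and $\Pi^u$ the spectral projectors of $\mathbb A$, the identity
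$$
Z(t)=e^{t\mathbb A}\Pi^sZ(0)+e^{(t-T)\mathbb A}\Pi^uZ(T)
$$
yields \eqref{turnpike} for every $\mu<\mu_W$.

\emph{Uniqueness and attainment.} Assume (H2) and \GS, and let $T\geq T_0$. An optimal arc $w_\gamma$ exists by Proposition~\ref{arcs}. For any minimizing sequence $w_j$, \eqref{pyth} and \eqref{coercive} give $\|\Phi(w_j-w_\gamma)\|_*\to0$. Applying $\cL(D)$ proves convergence, and hence uniqueness. As the unique solution of a linear least-squares problem, $\Phi w_\gamma$ is linear in $\gamma$, and it vanishes for $\gamma\in\Gamma$. The map $\Pi\gamma=\beta(x_\gamma)$ therefore satisfies $\Pi\Gamma=\{0\}$ and $\Pi\gamma-\gamma\in\Gamma$. So $\Pi$ is a projection with kernel $\Gamma$, and the infimum is attained exactly when $\Pi\gamma=\gamma$.
\end{proof}

\begin{remark}
Conditions \eqref{hautus}, \Gz\ and \GS\ involve no Smith form, realization or transversality condition. This answers the request for an intrinsic description of the turnpike conditions made in the conclusion of \cite{FLT}. Under (H2) the sum $V^s+V^u+S$ is direct. Hence \GS\ is automatic when both endpoints are prescribed, and also for the constraint $x(0)-x(T)=\gamma$. When the initial state is prescribed and the final state is free, it reduces to $V^u=\{0\}$.
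\end{remark}

\begin{remark}
The proof of \cite[Theorem 5.1]{FLT} gives a constant proportional to $|\gamma|$, so its hypotheses imply \Gz. They are strictly stronger than the conditions of Theorem~\ref{th1}(i). Indeed, suppose that (H2) holds, that both endpoints are prescribed, and that $S\neq\{0\}$. The infimum is then attained only on a subspace of codimension $2\dim S$. For all other data that theorem cannot apply, whereas Theorem~\ref{th1}(ii) does.
\end{remark}

\subsection{Uniformity with respect to the weight}

For a set $\cW$ of weights, let $\Sigma_\cW$ be the set of all their characteristic roots, and let $\mu_\cW=\inf_{W\in\cW}\mu_W$. From now on, constants are also independent of $W\in\cW$.

\begin{theorem}\label{th2}
Assume {\rm(H1)}, and let $\cW$ be a bounded set of weights. Suppose that one of the following holds:
\begin{enumerate}[label={\rm(\Alph*)}]
\item both endpoints are prescribed and $\inf_{W\in\cW}\Delta_W(0)>0$;
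\item there is a weight $W_0$ satisfying {\rm(H2)} and \GS\ such that $W\geq W_0$ for all $W\in\cW$.
\end{enumerate}
If $\Sigma_\cW$ satisfies the logarithmic condition \eqref{log}, then for every $\mu\in(0,\mu_\cW)$ there are $\tau\geq1$ and $C$ such that, for all $W\in\cW$, $T\geq2\tau$ and $\gamma\in\R^k$, the optimal arc exists, is unique, and satisfies
\begin{equation}\label{uniform}
|w(t)|\leq C|\gamma|e^{-\mu d(t)}\qquad\forall t\in[\tau,T-\tau].
\end{equation}
Conversely, let both endpoints be prescribed. If there are $\tau,C,\mu>0$ such that \eqref{uniform} holds for all optimal pairs, all $W\in\cW$, all $T\geq2\tau$ and all $\gamma$, then $\Sigma_\cW$ satisfies \eqref{log}.
\end{theorem}

\begin{proof}
Assume \eqref{log}, and fix a finite $\mu_*\in(\mu,\mu_\cW]$. Every $W\in\cW$ is hyperbolic, so Proposition~\ref{arcs} applies. Let $w$ be an optimal arc, limit of a minimizing sequence $w_j$. By Lemma~\ref{extremal}, $\lim J_W(w_j)\leq C|\gamma|^2$. We claim that, with $\ell=N+n$ and for $T$ larger than a constant independent of $W$,
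\begin{equation}\label{weak}
\|w\|_{-\ell,(0,1)}+\|w\|_{-\ell,(T-1,T)}\leq C|\gamma| .
\end{equation}

In case (B), let $\Phi$ and $\cL$ be attached to $W_0$. Since $J_{W_0}\leq J_W$, estimate \eqref{coercive} gives $\limsup\|\Phi w_j\|_*\leq C|\gamma|$. As $w_j=\cL(D)\Phi w_j$ and $q\leq\ell$, \eqref{weak} follows.

In case (A), we use (H1) to extend $w_j$ to a trajectory on $\R$ supported in $[-1,T+1]$, at an additional cost of at most $C|\gamma|^2$. Let $\tilde y_j$ be the Fourier transform of $y_j=Kw_j$. By Plancherel's theorem,
$$
\limsup_j\int_\R\tilde y_j(\omega)^*\cE_W(i\omega)\tilde y_j(\omega)\,\mathrm d\omega\leq C|\gamma|^2 .
$$
Every root satisfies $|\lambda-i\omega|\geq\mu_*$, and hence $|1-i\omega/\lambda|\geq(1+|\omega|/\mu_*)^{-1}$. Therefore
$$
\Delta_W(i\omega)=\Delta_W(0)\prod_\lambda|1-i\omega/\lambda|\geq c(1+|\omega|)^{-N}.
$$
Since also $\|\cE_W(i\omega)\|^{m-1}\leq C(1+|\omega|)^N$, the least eigenvalue of $\cE_W(i\omega)$ is at least $c(1+|\omega|)^{-2N}$. Thus $\limsup\|y_j\|_{H^{-N}(\R)}\leq C|\gamma|$, and \eqref{weak} follows from $w_j=\cP(D)y_j$.

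Now apply Proposition~\ref{interior} to the components of $w$, with $p=\Delta_W$ and $\theta=d(t)-1$. Together with \eqref{weak}, it gives \eqref{uniform} for $\tau$ large enough. If $\gamma=0$, then $w$ vanishes on $(0,1)$ by \eqref{weak}, and everywhere by analyticity. Uniqueness follows from the last assertion of Proposition~\ref{arcs}.

For the converse, since $\Delta_W$ is even, it suffices to consider roots with $\Rea\lambda\leq0$. Take $\eta\neq0$ with $\cE_W(\lambda)\eta=0$, and set $w_\lambda=(x_\lambda,u_\lambda)=\cP(\lambda)\eta\neq0$. By Lemma~\ref{extremal}, the real and imaginary parts of $w_\lambda e^{\lambda t}$ are optimal pairs, with data of norm at most $2|x_\lambda|$. Applying \eqref{uniform} with $T$ large gives
$$
|w_\lambda|\,e^{-t|\Rea\lambda|}\leq C|x_\lambda|e^{-\mu t}\qquad\forall t\geq\tau .
$$
Letting $t\to\infty$, we get $|\Rea\lambda|\geq\mu$. Taking $t=\tau$ and using $|\lambda||x_\lambda|=|Ax_\lambda+Bu_\lambda|\leq C|w_\lambda|$, we get $|\lambda|\leq Ce^{\tau|\Rea\lambda|}$. Consequently
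$$
\log(2+|\lambda|)\leq\Big(\tau+\frac{\log(2+C)}\mu\Big)|\Rea\lambda| . \qedhere
$$
\end{proof}

\subsection{The cheap-control limit}

We now verify the spectral condition for three classes of regularizations, without computing any root.

\begin{proposition}\label{sectorprop}
Let $W_0$ satisfy {\rm(H2)} and have order of singularity $q$. Let $\cW$ be a bounded set of weights $W\geq W_0$. Then $\Sigma_\cW$ satisfies the sector condition \eqref{sector} in each of the following cases:
\begin{enumerate}[label={\rm(\alph*)}]
\item $\cW\subset\{W_0+\sum_{j=1}^r\varepsilon_jW_j\mid\varepsilon_j\geq0\}$ for fixed weights $W_1,\dots,W_r$;
\item $q=1$;
\item $q\leq2$ and every $W\in\cW$ has the form $\diag(Q,R)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider first the roots in a fixed disc $|\lambda|\leq L$. From $\cE_W(i\omega)\geq\cE_{W_0}(i\omega)$ we get $\Delta_W(i\omega)\geq\Delta_{W_0}(i\omega)\geq c$ for real $|\omega|\leq L$. The derivatives $\Delta_W'$ are uniformly bounded on the disc. These roots therefore satisfy
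$$
c\leq|\Delta_W(i\Ima\lambda)-\Delta_W(\lambda)|\leq C|\Rea\lambda| .
$$
It remains to prove $|\Rea\lambda|\geq c|\lambda|$ for the roots with $|\lambda|\geq L$, for some $L$ independent of $W$.

\emph{Case} (a). Write each of $W_0,\dots,W_r$ as a sum of matrices of rank one. Then $W=\sum_le_lg_lg_l^\top$, with fixed real vectors $g_l$ and coefficients $e_l\geq0$. The Cauchy-Binet formula gives
\begin{equation}\label{CB}
\Delta_W(s)=\sum_{|I|=m}\Big(\prod_{l\in I}e_l\Big)p_I(-s)p_I(s),
\end{equation}
where $p_I(s)$ is the determinant with rows $g_l^\top\cP(s)$, $l\in I$. These finitely many real polynomials do not depend on $W$. If $p_I\neq0$ has leading term $\alpha s^j$, then for complex $\omega\to\infty$
$$
p_I(-i\omega)p_I(i\omega)=\alpha^2\omega^{2j}\big(1+\mathrm O(|\omega|^{-1})\big).
$$
So there are $L$ and $c$ such that all these products have positive real part when $|\omega|\geq L$ and $|\Ima\omega|\leq c|\omega|$. Since $\Delta_W(0)>0$, some nonzero $p_I$ has a positive coefficient in \eqref{CB}. Hence $\Delta_W(i\omega)\neq0$ in that region.

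\emph{Cases} (b) \emph{and} (c). Let $\lambda$ be a root of large modulus. Take $\eta\neq0$ with $\cE_W(\lambda)\eta=0$, and set $w=(x,u)=\cP(\lambda)\eta$ and $z=W^{1/2}w$. We apply Proposition~\ref{quotient}, for the weight $W_0$, to the trajectory $we^{\lambda t}$. With $\Phi w=(\xi,v)$, it gives
$$
|v|\leq|W_0^{1/2}w|\leq|z|,\qquad(\lambda-\hat A)\xi=\hat Bv,\qquad w=\cL(\lambda)(\xi,v).
$$
For large $|\lambda|$ we thus have $|\xi|\leq C|z|$. It follows that $z\neq0$ and
\begin{equation}\label{xz}
|x|\leq C|\lambda|^{q-1}|z| .
\end{equation}

Define $w'=(x',u)$, with the same $u$, by $-\bar\lambda x'=Ax'+Bu$. Subtracting this from $\lambda x=Ax+Bu$ yields
$$
x-x'=2(\Rea\lambda)(\bar\lambda+A)^{-1}x=\frac{2\Rea\lambda}{\bar\lambda}\Big(x+\mathrm O\big(|x|/|\lambda|\big)\Big).
$$
Since $w'=\cP(-\bar\lambda)\eta'$ for some $\eta'$, we have $w'^*Ww=\eta'^*\cE_W(\lambda)\eta=0$. Therefore $|z|^2=(w-w')^*Ww$, and the Cauchy-Schwarz inequality gives
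$$
|z|\leq\big|W^{1/2}(x-x',0)\big|\leq C\,\frac{|\Rea\lambda|}{|\lambda|}\Big(\big|W^{1/2}(x,0)\big|+\frac{|x|}{|\lambda|}\Big).
$$
In case (b), both terms in parentheses are at most $C|z|$ by \eqref{xz}. In case (c), the first equals $|Q^{1/2}x|\leq|z|$, and the second is at most $C|z|$ by \eqref{xz}. Dividing by $|z|$ completes the proof.
\end{proof}

\begin{theorem}\label{th3}
Assume {\rm(H1)}. Let $W_0$ satisfy {\rm(H2)} and \GS, with order of singularity $q$. Let $\cW$ be a bounded set of weights $W\geq W_0$ in one of the cases {\rm(a)}, {\rm(b)}, {\rm(c)} of Proposition~\ref{sectorprop}. Then $\bar\mu=\min(\mu_\cW,\mu_{W_0})$ is positive. For every $\mu\in(0,\bar\mu)$ there are $T_0$ and $C$ such that, for all $W\in\cW$, $T\geq T_0$ and $\gamma\in\R^k$, the optimal arc $(x_W,u_W)$ exists and is unique, and for all $t\in(0,T)$
\begin{equation}\label{rate}
\begin{aligned}
|x_W(t)-x_{W_0}(t)|&\leq C\,|\gamma|\,\|W-W_0\|^{\frac1{4q}}\big(1+d(t)^{\frac12-q}\big)e^{-\mu d(t)},\\
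|u_W(t)-u_{W_0}(t)|&\leq C\,|\gamma|\,\|W-W_0\|^{\frac1{4q}}\big(1+d(t)^{-\frac12-q}\big)e^{-\mu d(t)}.
\end{aligned}
\end{equation}
In particular, for $T\geq T_0$, the uniform estimate \eqref{uniform} holds for every $\tau>0$, with a constant of the form $C(1+\tau^{-\frac12-q})$.
\end{theorem}

\begin{proof}
By Proposition~\ref{sectorprop}, the set $\Sigma_\cW$, enlarged by the finitely many roots of $\Delta_{W_0}$, satisfies \eqref{sector}. Thus $\bar\mu>0$, and optimal arcs exist. Let $\Phi,\cL,\hat J,S,\Gamma,T_0$ be attached to $W_0$. Let $w_0$ be the optimal arc of $W_0$ and $J_0$ its cost. Set $\varepsilon=\|W-W_0\|$, which we may assume positive.

By Theorem~\ref{th1}, $\|w_0\|_{L^2}+|\beta(x_0)|\leq C|\gamma|$. We can thus write $\gamma-\beta(x_0)=M_0\sigma_0+M_1\sigma_1$ with $\sigma_i\in S$ and $|\sigma_i|\leq C|\gamma|$. Adding to $w_0$ the trajectory of Lemma~\ref{layer} gives a feasible pair $w_h$. By \eqref{pyth},
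$$
J_W(w_h)\leq J_0+\hat J\big(\Phi(w_h-w_0)\big)+\frac\varepsilon2\|w_h\|_{L^2}^2\leq J_0+C\big(h+\varepsilon h^{1-2q}\big)|\gamma|^2 .
$$
We take $h=\min(1,\varepsilon^{1/(2q)})$. Since $\varepsilon$ is bounded, the infimum of $J_W$ is at most $J_0+C\varepsilon^{1/(2q)}|\gamma|^2$.

Let $w$ be any optimal arc of $W$, limit of a minimizing sequence $w_j$. By \eqref{pyth} again,
$$
\hat J\big(\Phi(w_j-w_0)\big)=J_{W_0}(w_j)-J_0\leq J_W(w_j)-J_0\leq C\varepsilon^{\frac1{2q}}|\gamma|^2+\mathrm o(1).
$$
Moreover $\beta(\pi x_j-\pi x_0)\in\Gamma$. We apply \eqref{coercive} and let $j\to\infty$. This shows that $f=\Phi(w-w_0)$ satisfies
$$
\|f\|_{L^2(I)}\leq C\varepsilon^{\frac1{4q}}|\gamma|
$$
on every unit interval $I\subset[0,T]$.

The function $f$ solves $(\Delta_W\Delta_{W_0})(D)f=0$, an equation of order at most $2N$. Corollary~\ref{bernstein} therefore bounds its derivatives, with constants independent of $W$. Now $w-w_0=\cL(D)f$, where $\cL$ has order at most $q$ and its $x$-component has order at most $q-1$. This gives \eqref{rate}. For $\gamma=0$ it follows that $w=0$, whence uniqueness by Proposition~\ref{arcs}. The last assertion follows from \eqref{rate} and Theorem~\ref{th1}.
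\end{proof}

\begin{remark}
If the control block of $W$ is positive definite, then $W$ has no jump directions, and $(x_W,u_W)$ is the ordinary optimal pair. Case (a) thus covers the usual cheap-control problems $\diag(Q,R+\varepsilon I)$. It also covers $\diag(Q,R+\diag(\varepsilon_1,\dots,\varepsilon_m))$, with no relation between the sizes of the $\varepsilon_j$.
\end{remark}

\begin{remark}
By \eqref{chainlower}, for every $q$ both bounds in \eqref{rate} are attained, up to a constant, in the example of Section~\ref{secchain}. Neither the power of $\|W-W_0\|$ nor the power of $d(t)$ can be improved in general while the other is kept. Proposition~\ref{counter} shows that the bound $q\leq2$ in case (c) cannot be relaxed, even when $Q$ is fixed. Remark~\ref{crossremark} does the same for the bound $q=1$ in case (b).
\end{remark}

\section{Conclusion and perspectives}\label{secconc}

For a controllable system and a single semidefinite weight, the order drop of the flat Euler-Lagrange operator does not prevent an exponential turnpike. The endpoint conditions that the reduced equation cannot meet are realized by jumps along $S$, and the estimate for the remaining arc is equivalent to (H2) and \GS. For a family of weights, the order drop can create rapidly oscillating modes that are only weakly damped. Under the assumptions of Theorem~\ref{th2}(A), the logarithmic condition is exactly what is needed to control them. Such modes cannot be produced by finitely many fixed penalties, nor by bounded block-diagonal penalties when the order of singularity is at most two.

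Some questions are not settled here. The necessity of the logarithmic condition is proved only for prescribed endpoints. For other constraints, an exact criterion would have to identify the fast modes that the data can excite. The threshold $q=2$ is exact over the class of all systems, but we have not determined which individual problems of higher order tolerate every regularization. Finally, controllability is used throughout, and uniform estimates for stabilizable systems or for nonlinear flat systems would require further arguments.

\end{document}
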